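# Multi-Turn RL for Sampling Agents without Bellman Completeness: Horizon-Free Rates under Conditional Rényi Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hierarchical methods such as ArCHer train an utterance-level critic on dialogues produced by other policies. The analysis of ArCHer assumes Bellman completeness and a bounded density ratio. We ask what can be learned with neither, when the actor samples its utterances and the logging probabilities are unknown. We assume that returns lie in $[0,1]$ and that a finite class $\mathcal F$ contains the true critic. We also assume that, from every logged turn, the actor's continuation has order-$q$ Rényi divergence at most $\log C$ from the logger's. We prove that the minimax error from $n$ dialogues, in the worst case over horizons, is
$$\left(\frac{\log|\mathcal F|}{n}\right)^{1/\max\{2,\ q/(q-1),\ C\}}$$
up to powers of $\log n$ and constants depending on $q$ and $C$. The number of turns and tokens does not enter, and the coverage coefficient appears in the exponent. At a fixed temperature, we attain the same rate for learning the KL-regularized optimal policy in total variation, assuming realizability and coverage for that policy alone. This exponent is also optimal. If coverage holds only from the start of the dialogue, the number of samples needed can be exponential in the utterance length, even with two turns.

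## 1 Introduction

Interaction is the expensive part of training a language agent, so one would like to learn from dialogues that already exist. ArCHer (Zhou et al., 2024) does this with an off-policy critic for whole utterances, whose temporal-difference (TD) updates never use the probabilities of the logging policy. This is useful because human transcripts and the outputs of other models often come without such probabilities.

The analysis of ArCHer has two conditions. The first is Bellman completeness, which asks that the critic class be closed under backups. Zhou et al. argue for their hierarchy by showing that token-level completeness implies utterance-level completeness. Even the weaker condition can be destroyed by adding one function to the class. The second condition is a bounded density ratio. A state is an entire history, so this ratio is a product over all sampled tokens and can be enormous for two nearly identical models. Can a critic be learned if the class merely contains it and the two policies are close only on average?

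We determine the optimal rate for this problem when closeness holds from every logged turn. The main obstacle is the actor's randomness. For a deterministic actor, one can see where the logger departs from it and discard the rest of the dialogue. For a sampling actor, every logged utterance is possible, and the bias of the logger is hidden and accumulates at every turn.

Our key idea is to compare two critics using TD errors weighted by a scalar **level** that is carried along the dialogue. The level is updated by a convex map whenever the agent speaks, so it cannot decrease on average under the actor. Coverage then forces part of it to survive under the logger. For bounded returns, a finite realizable class and conditional Rényi coverage, we obtain:

- **(1)** a critic that is accurate at all turns simultaneously, for any stochastic actor, at a rate free of the horizon (Theorem 1);
- **(2)** the KL-regularized optimal policy, assuming nothing about any other policy (Theorem 2);
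- **(3)** lower bounds with the same exponent (Theorem 3).

Theorem 4 shows that coverage from the initial state alone is not enough.

## 2 Related Work

**Critics without completeness.** Realizability and concentrability do not suffice in general MDPs (Foster et al., 2022). Evaluation can require exponentially many trajectories in the horizon (Jia et al., 2024). Our lower bounds use their device of hiding a latent type in a large observation space. Zanette (2023) allows a limited violation of completeness. Xie and Jiang (2021) remove completeness under a bound on $P(s'|s,a)/\nu(s')$, where $\nu$ is the data distribution. For history states this ratio equals $1/\nu(s,a)$, so its maximum is at least the number of histories.

**Tournaments and weighted TD errors.** Pairwise comparison of critics comes from Xie and Jiang (2021) and was developed by Liu et al. (2025) and van der Laan et al. (2026). Zanette and Wainwright (2022) test Bellman residuals against weight functions. The guarantees of Liu et al. (2025) and Li and Jiang (2026) need only realizability, but depend on conditioning or coverage quantities defined through the function class. Our coverage condition does not involve the class.

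**Policy learning under single-policy coverage.** Zhan et al. (2022) and Uehara et al. (2023) avoid completeness with a second class that realizes a density ratio or a Lagrange multiplier. Without regularization, even completeness can be insufficient (Liu, Snyder and Wei, 2026). Theorem 2 uses one class. In exchange, it needs coverage of whole continuations from every logged turn.

**Martingale inequalities.** Our coverage condition is the reverse Hölder condition of martingale theory (Kazamaki, 1994). Weighting increments by a power of a running maximum underlies the martingales of Azéma and Yor (1979) and the pathwise Doob inequalities of Acciaio et al. (2013). Our level extends that construction to a process whose steps alternate between two different measures.

## 3 The Level-Weighted Tournament

### 3.1 Language Generation as an MDP over Histories

A dialogue is $s_1,a_1,\dots,s_H,a_H,s_{H+1}$. Each action $a_h$ is an utterance of at most $L$ tokens. The state $s_{h+1}$ appends $a_h$ and a random response to $s_h$. All sets are finite, and short dialogues are padded. The return $Y(s_{H+1})\in[0,1]$ is observed, and $J(\pi)=\mathbb E_\pi Y$. Intermediate and discounted rewards are included by recording them in the history.

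The learner sees $n$ independent dialogues from an unknown, history-dependent logger $\nu$. A state is *logged* if it has positive probability under $\nu$. We write $\widehat{\mathbb E}$ for the sample mean and $\|\cdot\|_p$ for the norm of $L^p(\mathbb P_\nu)$. The letter $c$ denotes an absolute constant.

### 3.2 Preliminaries: Two Learning Problems

A critic $f$ maps pairs $(s,a)$ to $[0,1]$. Set $f(s_{H+1})=Y$ and extend $f$ to the other states as follows.

**Evaluation.** An actor $\pi$ is given, and $f(s)=\mathbb E_{a\sim\pi(\cdot|s)}f(s,a)$.

**KL-regularized control.** A reference policy $\pi_{\rm ref}$ and a temperature $\beta\in(0,1]$ are given, and
$$f(s)=\beta\log\mathbb E_{a\sim\pi_{\rm ref}(\cdot|s)}e^{f(s,a)/\beta},\qquad \pi_f(a|s)=\pi_{\rm ref}(a|s)\,e^{(f(s,a)-f(s))/\beta}.$$

These expectations require no interaction, and we assume they are computed exactly. Let $\mathrm{TD}_h(f)=f(s_{h+1})-f(s_h,a_h)$. In both problems the true critic $f^\star$ is the solution of $\mathbb E[\mathrm{TD}_h(f^\star)\mid s_h,a_h]=0$. In evaluation it is $Q^\pi$. In control it is the soft optimal Q-function, and $\pi^\star=\pi_{f^\star}$ maximizes $J(\pi)-\beta\,\mathrm{KL}(\mathbb P_\pi\|\mathbb P_{\pi_{\rm ref}})$. In statements that cover both problems, $\pi$ stands for $\pi^\star$ in control.

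### 3.3 The Level of a Pair of Critics

Fix $p\ge2$ and $\eta\in(0,1/10]$. For $\sigma\ge0$ and real $x$, let $m(\sigma,x)$ be the unique $m\ge\max(x,0)$ with
$$m^{p-1}(m-x)=\sigma .$$
Then $m(0,x)=\max(x,0)$. For $\sigma>0$, the function $m(\sigma,\cdot)$ inverts the increasing concave map $m\mapsto m-\sigma m^{1-p}$, and
$$\partial_x m=\frac{m}{pm-(p-1)x}\in(0,1].\tag{1}$$
Hence $m(\sigma,\cdot)$ is always convex, nondecreasing and 1-Lipschitz.

A **test** is an ordered pair of critics $(f,g)$ with a type, one-sided or two-sided. Put $\Delta_h=(f-g)(s_h)$ and $\tilde\Delta_h=(f-g)(s_h,a_h)$, so that $\Delta_{H+1}=0$. Starting from $\tilde M_0=0$, repeat the following for $h=1,2,\dots$

1. **After a response, raise the level.** Set $M_h=\max(\tilde M_{h-1},\Delta_h)$ in a one-sided test, and $M_h=\max(\tilde M_{h-1},|\Delta_h|)$ in a two-sided test. The *slack* is $\sigma_h=M_h^{p-1}(M_h-\Delta_h)$.
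2. If $M_h\ge1/\eta$ or $h=H+1$, set $\tau=h$ and stop.
3. **After an utterance, conserve the slack.** Set $\tilde M_h=m(\sigma_h,\tilde\Delta_h)$ and $w_h=\tilde M_h^{\,p-1}$.

Let $M^*=\max_{h\le\tau}M_h$. For a critic $e$, define
$$S(e)=\sum_{h<\tau}w_h\,\mathrm{TD}_h(e).$$
The weight $w_h$ depends only on $(s_h,a_h)$, so $S(f^\star)$ has mean zero under any logger.

Since $\tilde M_h\le M_h+2$, all levels are at most $\bar M=2/\eta$. Also,
$$\max_{h\le H}\max(\Delta_h,\tilde\Delta_h)\le M^*.\tag{2}$$
This holds by construction if $\tau=H+1$, and because $M^*\ge1$ otherwise.

### 3.4 Algorithm Summary

The inputs are $\mathcal F$, a confidence level $\delta$, a coverage bound $C$ and an exponent $p>C$. Set
$$\eta=\frac{1-C/p}{10},\quad \ell=1+\log n,\quad \iota=\log\frac{60|\mathcal F|}{\delta},\quad \gamma=\frac{\eta}{p\ell},\quad \kappa=\frac{40p^3\ell\,\iota\,\bar M^p}{\eta n}.$$

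> **Algorithm 1: Level-Weighted Tournament**
>
> 1. Let $\mathcal G$ be the set of $e\in\mathcal F$ such that $|\widehat{\mathbb E}S(e)|\le\gamma\,\widehat{\mathbb E}(M^*)^p+2\kappa$ in every test on a pair from $\mathcal F$ that contains $e$.
> 2. *(Evaluation.)* Return any $\hat f\in\mathcal G$.
> 3. *(Control.)* Let $D(f,g)=\max_h\big((f-g)(s_h)\big)_+^p$. Return $\pi_{\hat f}$, where $\hat f\in\arg\min_{f\in\mathcal G}\max_{g\in\mathcal G}\widehat{\mathbb E}D(f,g)$.

If $\mathcal G$ is empty, the output is arbitrary. Step 3 is a form of pessimism: it prefers a survivor that rarely exceeds the others on the data.

## 4 Theoretical Analysis

**Conditions for learning.** Let $\rho_h=\pi(a_h|s_h)/\nu(a_h|s_h)$ and $\rho_{h:H}=\rho_h\cdots\rho_H$. For $q\in(1,\infty]$, write $q'=q/(q-1)$, with $\infty'=1$.

**Assumption 1 (Realizability).** $\mathcal F$ is finite and contains $f^\star$.

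**Assumption 2 (Conditional $(q,C)$-coverage).** At every logged state $s_h$, we have $\pi(\cdot|s_h)\ll\nu(\cdot|s_h)$ and
$$\mathbb E_\nu[\rho_{h:H}^{\,q}\mid s_h]\le C^{\,q-1}.$$
For $q=\infty$, this means $\rho_{h:H}\le C$ almost surely.

Assumption 2 bounds the order-$q$ Rényi divergence of the two continuations by $\log C$. It is imposed at turn boundaries only.

For example, suppose each next-token distribution of the actor has $\chi^2$-divergence at most $1/(HL)$ from the logger's. By the tower property, Assumption 2 holds with $q=2$ and $C=e$. The largest density ratio can still be $e^{\Theta(\sqrt{HL})}$: take fair binary tokens for the logger and bias each by $1/(2\sqrt{HL})$ for the actor. By convexity, the assumption also holds for a mixture of loggers if it holds for each one.

**Statistical error with finite samples.** Define
$$\varepsilon=\Big(\frac{3p\ell\kappa}{\eta}\Big)^{1/p}\le\frac{c}{\eta^2}\Big(\frac{\ell^2\iota}{n}\Big)^{1/p},$$
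and measure a critic by its largest error along the actor's dialogue:
$$\mathrm{Err}(f)=\mathbb E_\pi\max_{h\le H}\max\big\{|f-f^\star|(s_h),\ |f-f^\star|(s_h,a_h)\big\}.$$
The expected largest error in the advantage $f(s_h,a_h)-f(s_h)$ is at most $2\,\mathrm{Err}(f)$.

**Theorem 1 (Critics for sampling actors).** *In evaluation, suppose Assumptions 1 and 2 hold, $p\ge\max(2,q')$ and $p>C$. With probability at least $1-\delta$,*
$$\mathrm{Err}(\hat f)\le3\varepsilon\qquad\text{and}\qquad|\widehat{\mathbb E}\hat f(s_1)-J(\pi)|\le4\varepsilon .$$

**Theorem 2 (KL-regularized control).** *In control, suppose Assumption 1 holds, Assumption 2 holds for $\pi^\star$, $p\ge\max(2,q')$ and $p>C$. With probability at least $1-\delta$,*
$$\mathrm{TV}(\mathbb P_{\pi_{\hat f}},\mathbb P_{\pi^\star})\le\frac{c\,p\,\ell^2}{\eta\beta}\,\varepsilon .$$

The distance is between laws of entire dialogues. In particular, up to this error, $J(\pi_{\hat f})$ is at least $J(\pi')-\beta\,\mathrm{KL}(\mathbb P_{\pi'}\|\mathbb P_{\pi_{\rm ref}})$ for every policy $\pi'$.

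To read off the rate, put
$$p_0=\max\{2,q',C\}$$
and take $p=p_0(1+1/\ell)$. Then $\eta\ge1/(20\ell)$ and $n^{1/p_0-1/p}\le\sqrt e$. The two bounds become
$$c\,\ell^3(\iota/n)^{1/p_0}\qquad\text{and}\qquad c\,p_0\,\beta^{-1}\ell^6(\iota/n)^{1/p_0}.$$
Neither involves $H$, $L$ or the vocabulary.

**Limits on any learner.** The exponent cannot be improved.

**Theorem 3 (Lower bound).** *Fix $q\in(1,\infty]$ and $C>1$. There is $c_{q,C}>0$ with the following property. For all integers $1\le d\le n$, there are a class $\mathcal F$ of size $2^d$ and a family of evaluation problems, satisfying Assumptions 1 and 2 with $H=O(\ell^2)$, on which every learner has worst-case expected error*
$$\mathbb E\,\mathrm{Err}(\hat f)\ge c_{q,C}\,(d/n)^{1/p_0}.$$
*The same bound holds for the total variation error in control with $\beta=1$. For $d=1$, it also holds for estimating $J(\pi)$.*

For $q=2$, importance sampling with known logging probabilities estimates $J(\pi)$ with error $\sqrt{C/n}$. Without those probabilities, the optimal exponent is $1/2$ for $C\le2$ and $1/C$ for $C>2$.

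Conditioning on every logged turn also matters.

**Theorem 4 (Initial coverage is not enough).** *For every even $L$, there is a family of two-turn evaluation problems with utterances of $L$ binary tokens, a realizable class of size two, and $\rho_{1:h}\le3$ for all $h$, with the following property. Any learner given $n\le2^{L/4-1}$ dialogues misestimates $J(\pi)$ by at least $1/6$, with probability at least $1/4$, on some member of the family.*

## 5 Discussion and Conclusion

Under conditional Rényi coverage, a finite realizable class is enough both to evaluate a sampling language agent and to learn its KL-regularized optimum. No dependence on the horizon is needed. The price of dropping completeness without access to logging probabilities is the exponent $\max\{2,q',C\}$. This gives a quantitative reason to record log-probabilities, or to keep the data close to the actor.

Our results are statistical. Algorithm 1 enumerates pairs of critics and takes the coverage parameters as input. We have not treated misspecification or infinite classes, and we have not optimized the logarithms. The lower bound with exponent $C$ uses about $\log^2n$ turns, so faster rates may hold for a fixed horizon.

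## References

- Acciaio, Beiglböck, Penkner, Schachermayer and Temme (2013). A trajectorial interpretation of Doob's martingale inequalities. *Ann. Appl. Probab.*
- Azéma and Yor (1979). Une solution simple au problème de Skorokhod. *Séminaire de Probabilités XIII.*
- Boucheron, Lugosi and Massart (2013). *Concentration Inequalities.*
- Burkholder (1979). A sharp inequality for martingale transforms. *Ann. Probab.*
- Foster, Krishnamurthy, Simchi-Levi and Xu (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT.*
- Garsia (1973). *Martingale Inequalities.*
- Jia, Rakhlin, Sekhari and Wei (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.
- Kazamaki (1994). *Continuous Exponential Martingales and BMO.*
- Li and Jiang (2026). Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.
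- Liu, Snyder and Wei (2026). On the complexity of offline reinforcement learning with Q\*-approximation and partial coverage. arXiv:2602.12107.
- Liu, Zhao, Agarwal, Liu, Huang, Amortila and Jiang (2025). Model selection for off-policy evaluation: New algorithms and experimental protocol. arXiv:2502.08021.
- Uehara, Kallus, Lee and Sun (2023). Offline minimax soft-Q-learning under realizability and partial coverage. *NeurIPS.*
- van der Laan, Syrgkanis and Kallus (2026). Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.
- Xie and Jiang (2021). Batch value-function approximation with only realizability. arXiv:2008.04990.
- Zanette (2023). When is realizability sufficient for off-policy reinforcement learning? *ICML.*
- Zanette and Wainwright (2022). Bellman residual orthogonalization for offline reinforcement learning. *NeurIPS.*
- Zhan, Huang, Huang, Jiang and Lee (2022). Offline reinforcement learning with realizability and single-policy concentrability. *COLT.*
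- Zhou, Zanette, Pan, Levine and Kumar (2024). ArCHer: Training language model agents via hierarchical multi-turn RL. arXiv:2402.19446.

# Appendices

## A Proofs of the Upper Bounds

The quantity $(\mathbb E_\pi[\rho_{h:H}^{q-1}\mid s_h])^{1/(q-1)}$ is nondecreasing in $q$, and $p'\le q$. So Assumption 2 holds with $p'$ in place of $q$. Hölder's inequality then gives, for $Z\ge0$ and logged $s_h$,
$$\mathbb E_\pi[Z\mid s_h]^p\le C\,\mathbb E_\nu[Z^p\mid s_h].\tag{3}$$
We also use Lemmas 4 and 5, which are proved in Appendix C.

### A.1 The Level Inequalities

Fix a test. For $h\le\tau$, let $i_h=M_h-\tilde M_{h-1}$ and $\alpha_h=M_h^p-\tilde M_{h-1}^p$. Set both to zero for $h>\tau$. Define
$$A=\sum_h\alpha_h,\qquad I=\sum_hi_h,\qquad \Gamma=\sum_h(-\Delta_h)_+^{p-1}\,i_h .$$
In a one-sided test, $i_h>0$ forces $\Delta_h>0$, so $\Gamma=0$.

**Lemma 1 (Pathwise inequality).** *On every dialogue,*
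$$S(g)-S(f)\ge(1-\eta)M_\tau^p-A/p-2p\,\Gamma .$$

*Proof.* Put $w_0=0$, and for $h\le\tau$ let $r_h=\sigma_h-w_{h-1}(\tilde M_{h-1}-\Delta_h)$. Conservation of slack says that $\sigma_h=w_h(\tilde M_h-\tilde\Delta_h)$ for $h<\tau$. Hence $\sigma_1=r_1$ and
$$\sigma_{h+1}=\sigma_h+w_h(\tilde\Delta_h-\Delta_{h+1})+r_{h+1}.$$
Since $\tilde\Delta_h-\Delta_{h+1}=\mathrm{TD}_h(g)-\mathrm{TD}_h(f)$, summing gives
$$S(g)-S(f)=\sigma_\tau-\sum_{h\le\tau}r_h.$$

Write $M=M_h$ and $\tilde M=\tilde M_{h-1}$. There are three cases.

- If $M=\tilde M$, then $r_h=0$.
- If $M=\Delta_h>\tilde M$, then $r_h=\tilde M^{p-1}(M-\tilde M)\le\alpha_h/p$.
- If $M=-\Delta_h>\tilde M$, then $r_h=(M^p-\tilde M^p)+M(M^{p-1}-\tilde M^{p-1})\le2pM^{p-1}i_h$.

Finally, either $\Delta_\tau=0$ or $\Delta_\tau\le1\le\eta M_\tau$. In both cases $\sigma_\tau\ge(1-\eta)M_\tau^p$. ∎

Call a test *aligned* if $\Delta_h\le\mathbb E_\pi[\tilde\Delta_h\mid s_h]$ at every nonterminal state. In evaluation, every test is aligned. In control, the tests on $(f^\star,g)$ are aligned, because on the support of $\pi_{\rm ref}$,
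$$\tilde\Delta_h-\Delta_h=\beta\log\frac{\pi^\star(a_h|s_h)}{\pi_g(a_h|s_h)}.\tag{4}$$

Write
$$u=\mathbb E_\nu M_\tau^p,\qquad \bar u=\max(u,\bar M^p/n),\qquad N_h=\big(C\,\mathbb E_\nu[M_\tau^p\mid s_h]\big)^{1/p},\qquad N^*=\max_hN_h.$$

**Lemma 2 (Survival of the level).** *For an aligned test and a logged $s_h$ with $h\le\tau$:*

- *(a) $M_h$ and $\mathbb E_\pi[\sum_{k\ge h}i_k\mid s_h]$ are both at most $\mathbb E_\pi[M_\tau\mid s_h]\le\min(N_h,\bar M)$.*
- *(b) $\mathbb E_\nu[\sum_{k\ge h}\alpha_k\mid s_h]\le N_h^p$. In particular, $\mathbb E_\nu A\le Cu$.*
- *(c) $\|M^*\|_p^p\le\|N^*\|_p^p\le p\ell\bar u$.*

*Proof.* (a) For $h<\tau$, convexity and monotonicity of $m(\sigma_h,\cdot)$ give
$$\mathbb E_\pi[\tilde M_h\mid s_h]\ge m(\sigma_h,\Delta_h)=M_h.\tag{5}$$
Thus $\mathbb E_\pi[M_\tau\mid s_h]\ge M_h+\mathbb E_\pi[\sum_{k>h}i_k\mid s_h]$. Now use $i_h\le M_h$ and (3).

(b) Let $G_h=\mathbb E_\nu[\rho_{h:H}^{p'}\mid s_h]$, with $G_{H+1}=1$. Let $\tilde G_h=\mathbb E[G_{h+1}\mid s_h,a_h]$, so that $G_h=\mathbb E_\nu[\rho_h^{p'}\tilde G_h\mid s_h]$. By coverage and Jensen's inequality, $R_h=G_h^{1-p}$ lies in $[1/C,1]$.

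For $h<\tau$, inequality (5) and Hölder's inequality give
$$M_h^p\le\mathbb E_\nu\big[\rho_h\tilde G_h^{1/p'}\cdot\tilde G_h^{-1/p'}\tilde M_h\bigm| s_h\big]^p\le G_h^{p-1}\,\mathbb E_\nu\big[\tilde G_h^{1-p}\tilde M_h^p\bigm| s_h\big].$$
By Jensen's inequality, $\tilde G_h^{1-p}\le\mathbb E[R_{h+1}\mid s_h,a_h]$. Therefore
$$R_hM_h^p\le\mathbb E_\nu[R_{h+1}\tilde M_h^p\mid s_h]\le\mathbb E_\nu\big[R_{h+1}M_{h+1}^p-\alpha_{h+1}/C\bigm| s_h\big].$$
Sum up to $\tau$, and use $R_\tau\le1$ and $\alpha_h\le M_h^p\le CR_hM_h^p$.

(c) The first inequality follows from (a). The process $N_h^p$ is a $\nu$-martingale in $[0,C\bar M^p]$ with mean $Cu$. By Doob's maximal inequality,
$$\|N^*\|_p^p\le\int_0^{C\bar M^p}\min(1,C\bar u/t)\,dt=C\bar u\Big(1+\log\frac{\bar M^p}{\bar u}\Big)\le p\ell\bar u.\qquad∎$$

These two lemmas explain the exponent. Raising $M^p$ by one unit costs a one-sided test at most $1/p$, and on average at least $1/C$ of that unit survives to the end. The test therefore has power when $p>C$.

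### A.2 Guarantees of the Tournament

**Lemma 3.** *With probability at least $1-56\delta/60$, all of the following hold.*

- *(a) $f^\star\in\mathcal G$.*
- *(b) Every aligned test between $f^\star$ and a member of $\mathcal G$ satisfies*
$$p\ell\bar u\le\varepsilon^p+\frac{4p^2\ell}{3\eta}\,\mathbb E_\nu\Gamma .$$
- *(c) For every ordered pair containing $f^\star$, we have $\widehat{\mathbb E}D\le2\mathbb E_\nu D+\kappa$ and $\mathbb E_\nu D\le2\widehat{\mathbb E}D+\kappa$.*

*Proof.* At most $4|\mathcal F|$ tests contain $f^\star$. For each one we use at most seven deviation bounds, each failing with probability at most $2e^{-\iota}$. This gives the stated probability.

Fix such a test and let $u^*=\mathbb E_\nu(M^*)^p$. Lemma 5, applied to bounded variables, gives (c) and
$$\widehat{\mathbb E}M_\tau^p\ge(1-\eta)u-\kappa,\qquad u^*/2-\kappa\le\widehat{\mathbb E}(M^*)^p\le2u^*+\kappa.\tag{6}$$

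*The true critic passes.* This step does not use alignment. Let $v_h=\mathbb E[\mathrm{TD}_h(f^\star)^2\mid s_h,a_h]\le1$. In both problems, $0\le f^\star(s_h)\le\mathbb E_\pi[f^\star(s_h,a_h)\mid s_h]$. Hence
$$\mathbb E_\pi[f^\star(s_{h+1})^2\mid s_h]\ge f^\star(s_h)^2+\mathbb E_\pi[v_h\mid s_h],$$
and so $\mathbb E_\pi[\sum_{k\ge h}v_k\mid s_h]\le1$. Apply Lemma 4 with $z_{h+1}=v_h$ and $K=2$ to get
$$\mathbb E_\nu\Big[\sum_{k\ge h}v_k\Bigm| s_{h+1}\Big]\le8p^2.$$

Let $W=\sum_{h<\tau}w_h^2v_h$. Put $w_k=0$ for $k\ge\tau$ and $y_h=\max_{k\le h}w_k^2$. Then
$$W\le\sum_h(y_h-y_{h-1})\sum_{k\ge h}v_k,\qquad y_H\le\bar M^{p-2}(M^*)^p.$$
Thus $\mathbb E_\nu W\le8p^2\bar M^{p-2}u^*$. Lemma 5 with $K=8p^2\bar M^{2p-2}$ and $\theta=1$ gives
$$\widehat{\mathbb E}W\le16p^2\bar M^{p-2}\big(u^*+\bar M^p\iota/n\big).$$

Take $\lambda=\gamma/(32p^2\bar M^{p-2})$, so that $\lambda w_h\le1$. Since $e^x\le1+x+x^2$ for $|x|\le1$, successive conditioning gives $\mathbb E_\nu\exp(\pm\lambda S(f^\star)-\lambda^2W)\le1$. By Markov's inequality,
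$$|\widehat{\mathbb E}S(f^\star)|\le\lambda\widehat{\mathbb E}W+\frac{\iota}{\lambda n}\le\frac{\gamma u^*}{2}+\kappa .$$
With (6), this proves (a).

*A survivor has a small level.* Now suppose the test is aligned. By Lemma 2(b), Lemma 5 applies to $A$ with $K=p\bar M^p$. By Lemmas 2(a) and 4, it applies to $\Gamma$ with $K=4p^2\bar M$. Hence
$$\widehat{\mathbb E}A\le(1+\eta)Cu+\kappa,\qquad 2p\,\widehat{\mathbb E}\Gamma\le4p\,\mathbb E_\nu\Gamma+\kappa .$$
We have $(1-\eta)^2-(1+\eta)C/p\ge7\eta$. So Lemma 1 and (6) give
$$\widehat{\mathbb E}[S(g)-S(f)]\ge7\eta u-3\kappa-4p\,\mathbb E_\nu\Gamma .$$
If both critics lie in $\mathcal G$, then (6) and Lemma 2(c) bound the left side by
$$2\gamma(2u^*+\kappa)+4\kappa\le4\eta\bar u+5\kappa\le4\eta u+6\kappa.$$
Therefore $3\eta u\le9\kappa+4p\,\mathbb E_\nu\Gamma$. The same bound holds for $\bar u$, because $\bar M^p/n\le\kappa$. This is (b). ∎

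### A.3 Proof of Theorem 1

The one-sided tests on $(f^\star,\hat f)$ and $(\hat f,f^\star)$ are aligned and have $\Gamma=0$. Lemmas 3(b) and 2(c) give $\|M^*\|_p\le\varepsilon$ for each. By (2) and (3),
$$\mathrm{Err}(\hat f)\le2C^{1/p}\varepsilon\le3\varepsilon,$$
since $C^{1/p}\le p^{1/p}<3/2$.

By Hoeffding's inequality, except with probability $2\delta/60$, every $f\in\mathcal F$ satisfies $|\widehat{\mathbb E}f(s_1)-\mathbb Ef(s_1)|\le\min(1,\sqrt{\iota/(2n)})\le\varepsilon$. The second claim follows. ∎

### A.4 Proof of Theorem 2

Work on the event of Lemma 3. In this proof, expectations are over a fresh dialogue with $\hat f$ held fixed.

**Step 1: $\hat f$ rarely overestimates.** For $g\in\mathcal G$, the one-sided test on $(f^\star,g)$ is aligned. As in Appendix A.3, this gives $\mathbb E_\nu D(f^\star,g)\le\varepsilon^p$. By the choice of $\hat f$ and Lemma 3(c),
$$\widehat{\mathbb E}D(\hat f,f^\star)\le\max_{g\in\mathcal G}\widehat{\mathbb E}D(f^\star,g)\le2\varepsilon^p+\kappa .$$
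Applying Lemma 3(c) again gives $\mathbb E_\nu D(\hat f,f^\star)\le4\varepsilon^p+3\kappa\le5\varepsilon^p$.

**Step 2: the two-sided level is small.** Consider the two-sided test on $(f^\star,\hat f)$, and let $x=(p\ell\bar u)^{1/p}$. Lemmas 2(a), 2(c) and 4 give $\|I\|_p\le4p^3x$. Since $\Gamma\le D(\hat f,f^\star)^{1/p'}I$, Hölder's inequality gives
$$\mathbb E_\nu\Gamma\le20p^3\varepsilon^{p-1}x.$$
Lemma 3(b) now yields $x^p\le\varepsilon^p+27p^5(\ell/\eta)\varepsilon^{p-1}x$. So either $x\le\varepsilon$ or $(x/\varepsilon)^{p-1}\le28p^5\ell/\eta$. By (3), in both cases
$$\mathbb E_{\pi^\star}M_\tau\le x\le\bar x:=900\,\varepsilon\ell/\eta .$$

**Step 3: from the level to the likelihood ratio.** Let $k_h$ be the right derivative of $m(\sigma_h,\cdot)$ at $\Delta_h$. In a two-sided test, $|\Delta_h|\le M_h$. If $\sigma_h>0$, then (1) gives $k_h\ge1/(2p)$. If $\sigma_h=0$, then $\Delta_h\ge0$ and $k_h=1$. Define
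$$U_t=\sum_{h<\min(t,\tau)}k_h(\tilde\Delta_h-\Delta_h).$$
By (4), $U$ is a $\pi^\star$-submartingale starting at zero. By convexity, each summand is at most $\tilde M_h-M_h$, so $U_\tau\le M_\tau$. Hence $0\le\mathbb E_{\pi^\star}U_\tau\le\bar x$ and $\mathbb E_{\pi^\star}|U_\tau|\le2\bar x$.

Write $U=U^{\rm m}+U^{\rm c}$ for the Doob decomposition into a martingale and a nondecreasing process. Then $\mathbb E_{\pi^\star}U_\tau^{\rm c}\le\bar x$ and $\mathbb E_{\pi^\star}|U_\tau^{\rm m}|\le3\bar x$.

By (4), the stopped log-likelihood ratio is
$$\Lambda=\sum_{h<\tau}\log\frac{\pi^\star(a_h|s_h)}{\pi_{\hat f}(a_h|s_h)}=\frac1\beta\sum_{h<\tau}\frac{U_{h+1}-U_h}{k_h}.$$
We use the following inequality of Burkholder (1979). If $Z'$ is the transform of a finite martingale $Z$ by predictable multipliers in $[-1,1]$, then $t\,\mathbb P(\max|Z'|\ge t)\le2\,\mathbb E|Z_{\rm end}|$. Apply this to $U^{\rm m}$ with multipliers $1/(2pk_h)$, and apply Markov's inequality to $U^{\rm c}$. We obtain
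$$\mathbb P_{\pi^\star}(\Lambda>t)\le\theta/t,\qquad\theta=28p\bar x/\beta .$$

If $\theta>1$, the theorem is trivial. Otherwise $1/n\le\theta\le1$, and
$$\mathrm{TV}(\mathbb P_{\pi_{\hat f}},\mathbb P_{\pi^\star})\le\mathbb P_{\pi^\star}(\tau\le H)+\mathbb E_{\pi^\star}(1-e^{-\Lambda})_+\le\eta\bar x+\int_0^1\min(1,\theta/t)\,dt\le\eta\bar x+\theta\ell .$$
This is the claimed bound. ∎

## B Proofs of the Lower Bounds

### B.1 Proof of Theorem 3

The initial state is a prompt $j$ drawn uniformly from $[d]$. Each prompt has an unknown sign $\omega_j\in\{\pm1\}$ and leads to its own copy of a gadget. The class $\mathcal F$ has one critic per sign vector. Put $n_0=n/d$.

For each gadget below, we show that flipping one sign changes the value of its prompt by some $x$, and changes the law of the data by at most $1/2$ in total variation. Hidden parameters are averaged over when computing that law. Averaging the two-point bound over the prompts, as in Assouad's argument, gives expected error at least $x/4$. For $d=1$, the value of the prompt is $J(\pi)$.

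**Gadget 1: exponent $1/C$.** Let
$$t=\log(4n_0),\quad T=\lceil t(t+1)\rceil,\quad\theta=\frac1{t+1},\quad\alpha=\frac1{Ct},\quad x_k=\frac1{4(1+\alpha)^{T-k}-2}.$$
Then $x_T=1/2$, $\theta/C=(1-\theta)\alpha$, and
$$(1-2\alpha x_k)\big(\tfrac12+x_{k+1}\big)=\tfrac12+x_k.\tag{7}$$

After an opening turn, the dialogue enters stage $0$ of stages $0,\dots,T$. The actor always says *continue*. The only other utterance, *quit*, ends the dialogue with return zero.

On entering stage $k<T$, the environment displays a uniform label from a set of size $4Tn^2$. Each triple of prompt, stage and label has a fixed hidden type. The types are drawn independently, and each is *risky* with probability $\theta$ and *safe* otherwise. With sign $\omega$, the rules are as follows.

- At a risky state, the logger continues with probability $1/C$. Continuing ends the dialogue with a Bernoulli return of mean $\frac12+\omega x_k$.
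- At a safe state, the logger always continues. With probability $2\alpha x_k$, the dialogue then ends with return $(1-\omega)/2$. Otherwise it enters stage $k+1$.
- At stage $T$, the logger continues and the return is $(1+\omega)/2$.

By (7), continuing at stage $k$ has value $\frac12+\omega x_k$ for either type. So the true critic depends only on the signs, and Assumption 1 holds. A dialogue meets at most one risky state, so $\rho_{h:H}\le C$ and Assumption 2 holds for every $q$.

Consider the idealized process in which a fresh type is drawn at every visit. At stage $k<T$, the probability of continuing and then ending with return 1 is
$$\frac\theta C\Big(\frac12+x_k\Big)\ \text{ if }\omega=1,\qquad\frac\theta C\Big(\frac12-x_k\Big)+2(1-\theta)\alpha x_k\ \text{ if }\omega=-1 .$$
These are equal. The same holds for return 0 by symmetry. The probabilities of quitting and of advancing do not involve $\omega$.

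Flipping a sign therefore affects the idealized data only through dialogues that have that prompt and reach stage $T$. The probability that there is such a dialogue is at most $n_0(1-\theta)^T\le n_0e^{-t}=1/4$. The real and idealized processes can be coupled to agree unless a label repeats within a stage, which has probability at most $1/8$. The total variation between the two signs is thus at most $1/2$.

Finally, $(1+\alpha)^T\le e^{(t+2)/C}$, so $x=2x_0\ge n_0^{-1/C}/60$.

**Gadget 2: exponent $1/2$.** There is one utterance, with a Bernoulli return of mean $\frac12+\omega/(8\sqrt{n_0})$. Flipping a sign changes the law of the data by KL divergence at most $1/3$. Pinsker's inequality gives total variation at most $1/2$.

**Gadget 3: exponent $1/q'$, for $q<2$.** There is one turn. A special utterance has return $(1+\omega)/2$, and the other utterance has return zero. The actor uses the special one with probability $x=c_1n_0^{-1/q'}$, where $c_1\le1/3$. The logger uses it with probability $\min(x,1/(4n_0))$. A given sign is then revealed with probability at most $1/4$.

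Any policy that uses the special utterance with probability in $[x,ex]$ satisfies
$$\mathbb E_\nu\rho_1^q\le1+e^q\big(c_1+4^{q-1}c_1^q\big).$$
This is at most $C^{q-1}$ when $c_1$ is small enough in terms of $q$ and $C$.

Choosing the gadget that corresponds to $p_0$ proves the bound for evaluation.

**Control.** Let $\beta=1$ and use the actors above as reference policies.

In Gadget 3, $\pi^\star$ gives the special utterance a probability in $[x,ex]$, so coverage holds. That probability changes by at least $x/2$ when the sign is flipped.

In Gadgets 1 and 2 the reference is deterministic, so soft values equal ordinary values. Add a first turn that either enters the gadget or exits with return zero. The reference enters with probability $a=(1-1/C)/e$, and the logger enters with probability $1-1/C$. If the gadget has value $V$, then
$$\pi^\star(\text{enter})=\frac{ae^V}{ae^V+1-a}\in[a,\,1-1/C].$$
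The first-turn ratio is at most $1$ on entering and at most $C$ on exiting, so coverage is preserved. The derivative of this probability in $V$ is at least $a/C$.

In all cases, the total variation between dialogue laws is at least the error in the first-turn probability, averaged over prompts. The same two-point argument completes the proof. ∎

### B.2 Proof of Theorem 4

Let $N=2^L$. At the first turn, the actor is uniform over the $N$ utterances. Let $B$ be a hidden, uniformly random set of $\sqrt N$ utterances. The logger is uniform on $B$ with probability $2/3$, and uniform on its complement otherwise. With sign $\omega$, the rules are as follows.

- An utterance outside $B$ ends the dialogue with a Bernoulli return of mean $\frac12+\frac\omega6$.
- An utterance in $B$ ends it, with probability $1/2$, with a Bernoulli return of mean $\frac12-\frac\omega6$. Otherwise there is a second turn.
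- At the second turn, the actor says *continue*, which has return $(1+\omega)/2$. The logger says this with probability $N^{-1/2}$. Every other utterance has return zero.

Every first utterance has value $\frac12+\frac\omega6$. So two critics, one per sign, suffice for all $B$. Outside $B$, we have $\rho_1\le3$. Inside $B$, we have $\rho_1=\frac32N^{-1/2}$ and $\rho_1\rho_2\le\frac32$.

Averaged over $B$, the data are within total variation $n^2/(2\sqrt N)$ of an idealized process. In that process the first utterances are distinct, uniformly random, and independent of all outcomes. For either sign, its three first-turn outcomes (return 0, return 1, second turn) each have probability $1/3$. The signs differ only when the logger says *continue*.

The two laws of the data are therefore within $n^2/\sqrt N+n/(3\sqrt N)\le1/2$ in total variation. The two values of $J(\pi)$ differ by $1/3$, and the two-point bound gives the claim. ∎

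## C Technical Lemmas

In both lemmas, $z_h\ge0$ is a function of $s_h$ for $1\le h\le H+1$. We write $T_h=\sum_{k\ge h}z_k$ and $Z=T_1$. The arguments follow the classical treatment of increasing processes (Garsia, 1973).

**Lemma 4 (From the actor to the logger).** *Assume (3), with $p\ge2$ and $C\le p$. Suppose $\mathbb E_\pi[T_h\mid s_h]\le K_h$ at all logged states, where $K_h$ is a function of $s_h$. Then for $r\ge1$,*
$$\|Z\|_r\le4rp^2\,\big\|\max_hK_h\big\|_r .$$
*If $K_h\equiv K$, then also $\mathbb E_\nu[T_h\mid s_h]\le4p^2K$ at all logged states.*

*Proof.* Let $E_h=\{T_h\le pK_h\}$. By Markov's inequality, $\mathbb P_\pi(E_h\mid s_h)\ge1-1/p$. By (3),
$$\mathbb P_\nu(E_h\mid s_h)\ge(1-1/p)^p/C\ge1/(4p).$$
Put $Z_h=\sum_{k\le h}z_k$ and $K^*=\max_hK_h$. On $E_h$, we have $Z_{h-1}\ge Z-pK^*$. Therefore
$$\mathbb E_\nu Z^r\le4p\,\mathbb E_\nu\sum_h(Z_h^r-Z_{h-1}^r)\mathbf 1_{E_h}\le4p\,\mathbb E_\nu\big[Z^r-(Z-pK^*)_+^r\big]\le4rp^2\,\mathbb E_\nu[Z^{r-1}K^*].$$
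Hölder's inequality gives the first claim. For the second, run the same argument from $s_h$ with $r=1$. ∎

**Lemma 5 (Concentration).** *Suppose $\mathbb E_\nu[T_h\mid s_h]\le K$ at all logged states, and let $\theta\in(0,1]$. With probability at least $1-2e^{-\iota}$,*
$$|\widehat{\mathbb E}Z-\mathbb E_\nu Z|\le\theta\,\mathbb E_\nu Z+\frac{2K\iota}{\theta n}.$$
*This applies to any $Z\in[0,K]$, by taking $z_{H+1}=Z$ and all other terms zero.*

*Proof.* For integers $j\ge2$, we have $T_h^j\le j\sum_{k\ge h}z_kT_k^{j-1}$. Induction on $j$ gives
$$\mathbb E_\nu[T_h^j\mid s_h]\le j!\,K^{j-1}\,\mathbb E_\nu[T_h\mid s_h].$$
Hence $\mathbb E_\nu Z^j\le j!\,K^{j-1}\mathbb E_\nu Z$.

Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) states that if $\mathbb E|Z|^j\le\frac{j!}{2}vK^{j-2}$ for all $j\ge2$, then the deviation of the sample mean is at most $\sqrt{2v\iota/n}+K\iota/n$ with probability at least $1-2e^{-\iota}$. Take $v=2K\,\mathbb E_\nu Z$ and apply the inequality of arithmetic and geometric means. ∎
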